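\documentclass[a4paper,10pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{\Large Solvability of random stable roommates instances by double counting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  Mertens expressed the probability $p_n$ that $n$ roommates with uniformly
  random, strict and complete preferences have a stable matching as an
  alternating sum of integrals. We give a short proof that uses no structure
  theory of stable matchings. Its main step is a double count which shows
  that the stable permutations of every instance, counted with signs, add up
  to one.
\end{abstract}

\section{Introduction}
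\label{sec:intro}

In the stable roommates problem \cite{gale:shapley}, an even number $n$ of
participants have to be split into pairs. Everybody has a strict ranking of
everybody else, and a matching is stable if no two participants like each other
better than their partners. We append each participant to the end of their own
list, so that staying alone is the worst outcome. Here is an instance with
$n=6$, obtained by padding a marriage instance of Gale and Shapley (favorites
come first):
\begin{equation}
  \label{eq:example}
  \begin{array}{rrrrrrr}
    1: & 4 & 5 & 6 & 2 & 3 & 1\\
    2: & 5 & 6 & 4 & 3 & 1 & 2\\
    3: & 6 & 4 & 5 & 1 & 2 & 3
  \end{array}
  \qquad\qquad
  \begin{array}{rrrrrrr}
    4: & 2 & 3 & 1 & 5 & 6 & 4\\
    5: & 3 & 1 & 2 & 6 & 4 & 5\\
    6: & 1 & 2 & 3 & 4 & 5 & 6
  \end{array}
\end{equation}
It has three stable matchings,
\[
  \mu_1=(1,4)(2,5)(3,6)\,,\qquad \mu_2=(1,5)(2,6)(3,4)\,,\qquad
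  \mu_3=(1,6)(2,4)(3,5)\,.
\]
Other instances have none. We write $p_n$ for the probability that a stable
matching exists when the rankings are independent and uniformly random. For
large even $n$, Pittel \cite{pittel:93} proved a lower bound of order
$n^{-1/2}$, and Chin and Michelen \cite{chin:michelen} proved
$p_n\le n^{-1/17}$. Building on ideas of Pittel, Mertens \cite{mertens} found
an exact formula for $p_n$ and evaluated it up to $n=12$.

The derivation in \cite{mertens} has two ingredients. One is Tan's structure
theory \cite{tan}, which says that certain generalized matchings, the stable
permutations, always exist and all have the same odd cycles. Tan obtained their
existence from an algorithm, and Aharoni and Fleiner \cite{aharoni:fleiner}
later deduced it from Scarf's lemma. The other ingredient is
inclusion-exclusion over stable matchings. This step is only sketched, and it
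depends on a cancellation. The formula accounts only for those families of
matchings that arise by cutting up the cycles of a single stable permutation.
In \eqref{eq:example}, the families $\{\mu_1,\mu_3\}$ and
$\{\mu_1,\mu_2,\mu_3\}$ are not of this kind, and one has to know that such
terms always add up to zero.

In this paper one double count (Proposition~\ref{prop:sum}) replaces both the
existence theorem and the inclusion-exclusion over matchings. Beyond that we
need only the odd cycle criterion and the integral for a single permutation.
Both are known, and we include their short proofs, so the references serve only
for credit. We obtain Mertens' formula for every even $n$, his formula for
$1-p_n$, and both of his formulas for odd $n$.

\section{Stable Permutations and Their Signs}
\label{sec:stable}

In this section $n$ may be even or odd, and the instance is fixed. We write
$j\succ_i k$ if $i$ prefers $j$ to $k$, and $j\succeq_i k$ if $j\succ_i k$ or
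$j=k$. A pair $\{i,j\}$ of distinct participants \emph{blocks} a permutation
$\pi$ of $\{1,\ldots,n\}$ if $j\succ_i\pi(i)$ and $i\succ_j\pi(j)$. Let $B_\pi$
be the set of blocking pairs, and let
\[
  D_\pi=\bigl\{\{i,\pi(i)\} : \pi(i)\ne i\bigr\}\,.
\]
These two sets are disjoint. Following Tan \cite{tan}, with cycles oriented as
in \cite{mertens}, we call $\pi$ \emph{stable} if
\begin{subequations}
\begin{gather}
  \pi^{-1}(i)\succeq_i\pi(i)\quad\text{for all } i\,, \label{eq:S1}\\
  B_\pi=\emptyset\,. \label{eq:S2}
\end{gather}
\end{subequations}
Two fixed points would block, so a stable permutation has at most one. A
\emph{solution} is a stable permutation whose cycles have length at most two.
For even $n$ it has no fixed point, and is the same thing as a stable matching.

Let $e(\pi)$ be the number of cycles of $\pi$ whose length is even and at least
four.

\begin{proposition}
  \label{prop:sum}
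  Every instance satisfies
  \begin{equation}
    \label{eq:sum}
    \sum_{\pi\text{ stable}}(-1)^{e(\pi)}=1\,.
  \end{equation}
\end{proposition}
\begin{proof}
  We will use twice that $\sum_{S\subseteq T}(-1)^{|S|}$ is $1$ for
  $T=\emptyset$ and $0$ for every other finite set $T$.

  Let $G$ be a simple graph on $\{1,\ldots,n\}$, viewed as a set of edges. For
  each non-isolated vertex $i$, let $w_G(i)$ be the neighbor that $i$ likes
  least. We say that a permutation $\pi$ \emph{fits} $G$ if every $i$ with
  $\pi(i)\neq i$ is non-isolated and has $\pi(i)=w_G(i)$. Let $\ell(\pi)$ be
  the number of cycles of $\pi$ of length at least two. We compute
  \[
    Z=\sum_{(G,\pi):\ \pi\text{ fits }G}(-1)^{|G|+\ell(\pi)}
  \]
  in two ways.

  First fix $G$. The map $w_G$ sends the set of non-isolated vertices into
  itself and has no fixed point. Its cycles are disjoint, and there is at least
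  one unless $G$ is empty. The permutations that fit $G$ are obtained by
  choosing any subset of these cycles and fixing all other vertices. Hence each
  nonempty graph contributes $0$, the empty graph contributes $1$, and $Z=1$.

  Now fix $\pi$. It fits $G$ if and only if $D_\pi\subseteq G$ and every edge
  $\{i,j\}\in G$ satisfies
  \[
    j\succeq_i\pi(i)\qquad\text{and}\qquad i\succeq_j\pi(j)\,.
  \]
  (At a fixed point of $\pi$ the relation holds automatically, since
  participants rank themselves last.) For the edges of $D_\pi$, these
  conditions together are exactly \eqref{eq:S1}. For any other edge neither
  relation can be an equality, so they say that the edge blocks $\pi$. Thus
  $\pi$ fits no graph if \eqref{eq:S1} fails, and otherwise it fits precisely
  the graphs $D_\pi\cup S$ with $S\subseteq B_\pi$. Summing over $S$, we see
  that $\pi$ contributes $(-1)^{|D_\pi|+\ell(\pi)}$ if it is stable and $0$ if
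  it is not. A $2$-cycle adds $2$ to this exponent, and a cycle of length
  $k\ge3$ adds $k+1$. So the sign is $(-1)^{e(\pi)}$, and $Z$ is the left hand
  side of \eqref{eq:sum}.
\end{proof}

In particular, stable permutations exist, and their number is odd. In example
\eqref{eq:example} they are $\mu_1,\mu_2,\mu_3$ and the two $6$-cycles
$(1,5,2,6,3,4)$ and $(1,6,2,4,3,5)$, so \eqref{eq:sum} reads $3-2=1$.

Each of the two cancellations is a classical device. Knuth \cite{knuth} used
inclusion-exclusion over blocking pairs for a single marriage matching, and
cancellation over sets of cycles occurs in combinatorial proofs of the
matrix-tree theorem \cite{zeilberger}. We have not found their combination, or
an explicit statement of \eqref{eq:sum}, in the literature, although the
identity is implicit in the argument of \cite{mertens}. Its closest relative is
the Euler relation for median graphs, which says that the alternating sum of
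the numbers of cubes of each dimension is one (see \cite{skrekovski}). That
relation applies to solvable instances, whose stable matchings form a median
graph by a theorem of Cheng and Lin \cite{cheng:lin}. A proof along those lines
would need that theorem, which rests on the theory of rotations, and an
identification of the cubes with the stable permutations.

The next lemma is Tan's criterion \cite{tan}. The proof adapts the usual
counting argument for comparing two stable matchings \cite{gusfield:irving}.

\begin{lemma}
  \label{lem:odd}
  Let $\pi$ be a stable permutation. The instance has a solution if and only if
  $\pi$ has no cycle of odd length $\ge3$.
\end{lemma}
\begin{proof}
  If $\pi$ has no such cycle, cut each of its even cycles into consecutive
  pairs. The resulting permutation $\mu$ has
  $\mu(i)\in\{\pi(i),\pi^{-1}(i)\}$, so $\mu(i)\succeq_i\pi(i)$ for all $i$ by
  \eqref{eq:S1}. Any pair that blocks $\mu$ would therefore block $\pi$, and
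  $\mu$ is a solution.

  Conversely, let $\mu$ be a solution. Discard the cycles common to $\pi$ and
  $\mu$, all of which have length at most two. Both $\pi$ and $\mu$ permute the
  set $U$ of remaining participants. Let
  \[
    A=\{i\in U:\mu(i)\succ_i\pi(i)\}\,.
  \]
  This set contains no fixed point of $\mu$. It contains at most one member of
  each pair of $\mu$, because otherwise that pair would block $\pi$. Hence
  $|A|\le|U\setminus A|$.

  Take $i\in U\setminus A$ and put $j=\pi(i)$, so that $j\succeq_i\mu(i)$. Then
  \[
    \mu(j)\succeq_j i\succeq_j\pi(j)\,.
  \]
  The first relation is an equality if $j=\mu(i)$, and otherwise it holds
  because $\{i,j\}$ does not block $\mu$. The second is \eqref{eq:S1}. If both
  were equalities, $i$ would lie on a common cycle of $\pi$ and $\mu$.
  Therefore $j\in A$.

  So $\pi$ maps $U\setminus A$ into $A$, and in fact onto $A$, since
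  $|A|\le|U\setminus A|$. It follows that every cycle of $\pi$ in $U$
  alternates between $A$ and $U\setminus A$, and has even length.
\end{proof}

\section{The Formula for $\mathbf{p_n}$}
\label{sec:formula}

It remains to average over instances. Let $P(\pi)$ be the probability that a
given permutation $\pi$ is stable. The following integral and its proof go back
to Pittel \cite{pittel:93,pittel:17}. The version for arbitrary permutations is
stated in \cite{mertens}.

\begin{proposition}
  \label{prop:integral}
  For every permutation $\pi$ of $\{1,\ldots,n\}$,
  \begin{equation}
    \label{eq:integral}
    P(\pi)=\int\prod_{\substack{i<j\\ \{i,j\}\notin D_\pi}}(1-x_ix_j)
    \prod_{i:\,\pi^2(i)\ne i}x_i\;\prod_{i:\,\pi(i)\ne i}\mathrm{d}x_i\,,
  \end{equation}
  where $x_i=1$ if $\pi(i)=i$, and all other $x_i$ run over $[0,1]$.
\end{proposition}
\begin{proof}
  Take independent uniform variables $X_{ij}\in[0,1]$ for $i\ne j$, put
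  $X_{ii}=1$, and let $j\succ_i k$ mean $X_{ij}<X_{ik}$. This produces a
  uniformly random instance. Condition on the values $x_i=X_{i\pi(i)}$. If
  $\pi^2(i)=i$, then \eqref{eq:S1} holds at $i$. Otherwise it asks for
  $X_{i\pi^{-1}(i)}<x_i$, which has probability $x_i$. Pairs in $D_\pi$ never
  block. Any other pair blocks when $X_{ij}<x_i$ and $X_{ji}<x_j$, which has
  probability $x_ix_j$. These events involve disjoint sets of the remaining
  variables, so the integrand is the conditional probability that $\pi$ is
  stable.
\end{proof}

A permutation with $a_k$ cycles of length $k$ has cycle type
$\mathbf{a}=[1^{a_1},2^{a_2},\ldots]$. Relabeling the participants changes
neither $P(\pi)$ nor $e(\pi)$, so we may write $P(\mathbf{a})$ and
$e(\mathbf{a})=a_4+a_6+\cdots$. There are
\[
  c(\mathbf{a})=\frac{n!}{\prod_k a_k!\,k^{a_k}}
\]
permutations of type $\mathbf{a}$: the cycles can be filled in $n!$ ways, and
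we divide by the rotations of each cycle and the reorderings of cycles of equal
length.

\begin{theorem}[Mertens' formula]
  \label{thm:main}
  Let $n$ be even, and let $\mathcal{E}_n$ be the set of cycle types of size
  $n$ in which all lengths are even. With $P(\mathbf{a})$ given by
  \eqref{eq:integral},
  \begin{equation}
    \label{eq:main}
    p_n=\sum_{\mathbf{a}\in\mathcal{E}_n}
    (-1)^{e(\mathbf{a})}c(\mathbf{a})P(\mathbf{a})\,.
  \end{equation}
\end{theorem}
\begin{proof}
  Call a permutation \emph{good} if it has no cycle of odd length $\ge3$. By
  Lemma~\ref{lem:odd}, all stable permutations are good if the instance has a
  solution, and none is good if it has not. Proposition~\ref{prop:sum}
  therefore gives
  \begin{equation}
    \label{eq:indicator}
    \sum_{\pi\text{ stable and good}}(-1)^{e(\pi)}=
    \begin{cases}
      1 & \text{if the instance has a solution,}\\
      0 & \text{otherwise.}
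    \end{cases}
  \end{equation}
  A stable permutation has at most one fixed point, so for even $n$ it is good
  exactly when its type lies in $\mathcal{E}_n$. Now take expectations and
  collect the permutations of each type.
\end{proof}

\begin{corollary}
  \label{cor:complement}
  Let $n$ be even, and let $\mathcal{O}_n$ be the set of cycle types of size
  $n$ outside $\mathcal{E}_n$ that have $a_1\le1$. Then
  \[
    1-p_n=\sum_{\mathbf{a}\in\mathcal{O}_n}
    (-1)^{e(\mathbf{a})}c(\mathbf{a})P(\mathbf{a})\,.
  \]
\end{corollary}
\begin{proof}
  Subtract \eqref{eq:main} from the expectation of \eqref{eq:sum}. Types with
  $a_1\ge2$ have $P(\mathbf{a})=0$.
\end{proof}

As a check we can insert the integrals listed in \cite{mertens} for $n=4$:
\[
  p_4=3\cdot\frac{233}{648}-6\cdot\frac{25}{1296}=\frac{26}{27}\,,
  \qquad 1-p_4=8\cdot\frac{1}{216}=\frac{1}{27}\,.
\]

\section{An Odd Number of Participants}
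\label{sec:odd}

For odd $n$, a solution leaves exactly one participant alone, and this
participant too must not be part of a blocking pair. Let $p_n$ again be the
probability that a solution exists. Let $\mathcal{E}^1_n$ consist of the types
of size $n$ with one fixed point and no other odd cycle, and $\mathcal{O}^3_n$
of those with a cycle of odd length $\ge3$.

We proved \eqref{eq:sum}, \eqref{eq:integral} and \eqref{eq:indicator} without
using the parity of $n$. A stable permutation is now good exactly when its type
lies in $\mathcal{E}^1_n$, and otherwise its type lies in $\mathcal{O}^3_n$.
Taking expectations in \eqref{eq:indicator} and \eqref{eq:sum} gives the two
formulas of \cite{mertens} for odd $n$:
\[
  p_n=\sum_{\mathbf{a}\in\mathcal{E}^1_n}
  (-1)^{e(\mathbf{a})}c(\mathbf{a})P(\mathbf{a})\,,
  \qquad
  1-p_n=\sum_{\mathbf{a}\in\mathcal{O}^3_n}
  (-1)^{e(\mathbf{a})}c(\mathbf{a})P(\mathbf{a})\,.
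\]

\section{Conclusions and Outlook}

The formula for $p_n$ is the average of the identity \eqref{eq:indicator},
which holds instance by instance. The uniform distribution is needed only to
write $P(\pi)$ as an integral and to group permutations by type. The proof does
not make these integrals any easier to evaluate.

The double count also works when the participants are the vertices of a graph
$\Gamma$ and strictly rank only their neighbors, followed by themselves. One
lets $G$ run over the subgraphs of $\Gamma$, considers only permutations with
$D_\pi\subseteq\Gamma$, and allows only edges of $\Gamma$ to block. If $\Gamma$
is bipartite, such a permutation has no cycle of odd length $\ge3$. So
\eqref{eq:sum} and the first paragraph of the proof of Lemma~\ref{lem:odd}
also prove the theorem of Gale and Shapley \cite{gale:shapley} that stable
marriages exist, without an algorithm.

\end{document}
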